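# Subspace Acceleration Can Be Slower Than Proximal Gradient: The Local Rate of FaRSA-Group Without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** FaRSA-Group, the reduced-space Newton method of Curtis, Dai, and Robinson, converges superlinearly to nondegenerate solutions of strongly convex group-sparse problems. We study its rate when nondegeneracy is dropped. The smooth term has curvature between $\mu$ and $L$, with $\kappa=L/\mu$, and the method uses exact Newton directions and proximal parameter $1/L$. For any fixed values of the other parameters with safeguard exponent $p>1$, and all large $\kappa$, we construct a lasso problem in seven variables on which the method needs $\Omega(\kappa^2)$ iterations per digit of accuracy. The proximal gradient method needs $O(\kappa)$. Nearby nondegenerate problems show the same gap in the time taken to identify the support. When the number of degenerate groups is bounded, we prove a matching asymptotic upper bound. It holds for $\ell_1$ regularization, and for general groups if $p<2$ and the regularizer has curvature at most $L$ on the optimal support. Finally, no choice of the parameters restores superlinear convergence on all degenerate problems, even if $\kappa$ is arbitrarily close to one.

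## 1 Introduction

Given a partition of the variables into blocks $x_1,\dots,x_{n_{\mathcal G}}$, called groups, and weights $\lambda_i>0$, we consider the problem

$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\sum_{i=1}^{n_{\mathcal G}}\lambda_i\|x_i\|, \tag{1}
$$

where $f$ is smooth and strongly convex with condition number $\kappa=L/\mu$.

The method FaRSA-Group [3] uses two safeguards, with parameters $\kappa_1$ and $(\kappa_2,p)$, to decide which groups are far enough from zero. It then takes either a Newton step on those groups or a proximal gradient (PG) step on the others. Its local rate is superlinear if the solution is nondegenerate [3, Theorem 4.3]. Since the Newton steps are meant to accelerate PG, one might expect at least the PG rate to survive without that hypothesis. We show that it does not.

The following statements concern exact Newton directions and PG parameter $1/L$. The *cost* of a run is the asymptotic number of iterations needed to reduce the error by a factor $\mathrm e$. For the PG method it is at most $\kappa$.

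- If $p>1$ and $2\le\kappa_1L\le c\kappa$ for a small constant $c$, the cost can be $\Omega(\kappa\cdot\kappa_1L)$ on a lasso problem with at most seven variables (Theorem 4.1). For fixed $\kappa_1$, a suitable scaling of the problem makes this $\Omega(\kappa^2)$.
- If in addition $\kappa_1L$ exceeds a constant, there are nondegenerate problems with margin $\sigma$ on which support identification takes $\Omega(\kappa\cdot\kappa_1L\log(1/\sigma))$ iterations (Theorem 4.2).
- For $\ell_1$ regularization with a bounded number of degenerate variables, the bound of Theorem 4.1 is sharp. The upper bound $O(\kappa^2)$ extends to general groups under Assumption 4.1 (Theorem 4.3).
- For all parameter values and all $\mu<L$, superlinear convergence fails on some problem with at most four variables (Theorem 4.4).

### 1.1 State-of-the-art results

**First-order methods.** The linear rate of PG does not depend on nondegeneracy. With a nondegeneracy margin $\sigma$, Nutini, Schmidt, and Hare [6] show that PG identifies the active set in $O(\kappa\log(1/\sigma))$ iterations. Without a margin it may never do so. The standard example, a version of which is [9, Example 5.3], supplies the easy case of Theorem 4.4.

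**Second-order methods.** Proximal Newton methods converge superlinearly without nondegeneracy, but solve a nonsmooth subproblem at each step [5]. Methods that solve a linear system on a predicted support include the projected Newton method [1], FaRSA [2], FaRSA-Group [3], and the two-metric method of Wu and Xie [8]. The superlinear rates in [3, 8] assume nondegeneracy. Identification rules that avoid this assumption are given in [4, 9]. For FaRSA-Group at a degenerate solution, the only rate we know of in the literature is the general $O(\epsilon^{-(2+p)})$ iteration bound [3, Theorem 4.1].

**Zigzagging.** That bounds on the variables can repeatedly cut a descent step short is classical [7], and projected searches such as that of [1] are a standard remedy. Our construction uses this idea, together with the familiar slowness of alternating minimization in a narrow valley. What is new is that the safeguard of [3] itself produces the zigzag, despite exact Newton directions and a projected search, and that the two slowdowns can be made to multiply.

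### 1.2 Notation and assumptions

Norms are Euclidean unless marked otherwise, and $\|v\|_B^2=v^TBv$. Subscripts index groups and superscripts index iterations. A group is *scalar* if it has one variable. The following holds throughout.

**Assumption 1.1.** The function $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu<L$ and $L\ge1$.

The condition $L\geq 1$ only makes $1/L$ an admissible PG parameter in [3]. Let $x^*$ solve (1), and write $e=x-x^*$. Group $i$ is

- *active* if $x_i^*\ne0$;
- *degenerate* if $x_i^*=0$ and $\|\nabla_if(x^*)\|=\lambda_i$;
- *inactive* otherwise.

The solution is nondegenerate if no group is degenerate. The cost of a sequence converging to $x^*$ is

$$
\mathcal T:=\limsup_{k\to\infty}\frac{k}{\log(1/\|x^k-x^*\|)},
$$

with $\mathcal T=0$ in the case of finite termination. Superlinear convergence implies $\mathcal T=0$.

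### 1.3 Organization

Section 2 collects facts about PG steps and Section 3 states the algorithm. Section 4 contains the examples and the upper bounds. Section 5 concludes.

## 2 Preliminaries

For $\alpha>0$, the PG step $s$ at $x$ is defined groupwise by

$$
x_i+s_i=\max\Big\{1-\frac{\alpha\lambda_i}{\|x_i-\alpha\nabla_if(x)\|},\,0\Big\}\big(x_i-\alpha\nabla_if(x)\big). \tag{2}
$$

For $x_i\neq0$, put

$$
\hat x_i=\frac{x_i}{\|x_i\|},\qquad g_i=\nabla_if(x)+\lambda_i\hat x_i,\qquad D_i=\frac{\lambda_i}{\|x_i\|}(I-\hat x_i\hat x_i^T).
$$

Thus $g_i=\nabla_iF(x)$, and $D_i$ is the Hessian of $\lambda_i\|x_i\|$. It vanishes for scalar groups.

**Lemma 2.1.** *Let $\alpha=1/L$.*

1. *We have $\|e+s\|\le(1-1/\kappa)\|e\|$. Hence $\|e\|\le\kappa\|s\|$, and the PG method has $\mathcal T\le\kappa$.*
2. *If $x_i\ne0$, $x_i+s_i\ne0$, and $\|g_i\|\le\lambda_i/2$, then $s_i=-(LI+D_i)^{-1}g_i+O(\|g_i\|^2)$, uniformly in $x$.*

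*Proof.* The gradient step contracts by the factor $1-1/\kappa$, the proximal map is nonexpansive, and $x^*$ is a fixed point of their composition. This gives part 1.

For part 2, let $\Phi(z)=z-\alpha\lambda_iz/\|z\|$ and $\bar z=x_i+\alpha\lambda_i\hat x_i$. Then $\Phi(\bar z)=x_i$, $\Phi(\bar z-\alpha g_i)=x_i+s_i$, and $\Phi'(\bar z)=(I+\alpha D_i)^{-1}$. The second derivatives of $\Phi$ are bounded on $\|z\|\ge\alpha\lambda_i/2$, so Taylor's theorem applies. ∎

## 3 The Algorithm

We study [3, Algorithm 1] with the choices made in its local analysis: full index sets, exact reduced Hessians, and $\eta\in(0,1/2)$. The Newton systems are solved exactly. The other parameters are $\xi\in(0,1)$, $\theta\in(0,\pi/2)$, and $\kappa_1,\kappa_2,p>0$.

### 3.1 Choice of subspace

At the iterate $x$, group $i$ is a *candidate* if $x_i\ne0$, $x_i+s_i\ne0$, and

$$
\|x_i\|\ge\kappa_1\|g_i\|. \tag{3}
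$$

Let $\bar g$ collect the $g_i$ of all candidates. A candidate is *free* if

$$
\|x_i\|\ge\kappa_2\|\bar g\|^p. \tag{4}
$$

All other groups are *frozen*. Let $\chi^{\rm cg}$ and $\chi^{\rm pg}$ be the norms of $s$ on the free and the frozen groups, respectively.

If $\chi^{\rm pg}>\chi^{\rm cg}$, a *PG iteration* replaces $x_i$ by $x_i+s_i$ on the frozen groups. For $\alpha\le1/L$, this reduces $F$ by at least $(\chi^{\rm pg})^2/(2\alpha)$ [3, Lemma 2.3]. The PG line search of [3] therefore accepts the step, and $\alpha$ never changes.

### 3.2 Newton iterations

If $\chi^{\rm pg}\le\chi^{\rm cg}$, let $g$ and $H$ be the gradient and Hessian of $F$ on the free groups. Set $d=-H^{-1}g$, padded with zeros, and $\delta^2=g^TH^{-1}g$. Each free group receives the radius

$$
\bar\rho_i=\min\big\{\max\{\kappa_1\|g_i\|,\ \kappa_2\|g\|^p\},\ \sin\theta\,\|x_i\|\big\}. \tag{5}
$$

The search tries $t=1,\xi,\xi^2,\dots$ in turn. A free group is *projected* if the segment from $x_i$ to $x_i+td_i$ meets the closed ball of radius $\bar\rho_i$ about zero. The trial point $x(t)$ is $x+td$ with the projected groups set to zero.

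- If some group is projected, $x(t)$ is accepted when $F(x(t))\le F(x)$.
- Otherwise, it is accepted when $F(x(t))\le F(x)-\eta t\delta^2$.

### 3.3 Normalization

Except in Section 4.4, we take $\alpha=1/L$. The iterates do not change if we divide $F$ by $L$ and replace $(\alpha,\kappa_1,\kappa_2)$ by $(1,\kappa_1L,\kappa_2L^p)$. In the proofs we therefore take $L=\alpha=1$ and $\mu=1/\kappa$, and the constant in (3) becomes

$$
K:=\kappa_1L.
$$

## 4 Analysis

### 4.1 The construction

In Sections 4.1 and 4.2, we assume $p>1$ and $K\ge2$. We use problems of the form

$$
F(x)=Q(x-x^*)-\mathbf 1^Tx+\|x\|_1, \tag{6}
$$

where $Q$ is a positive definite quadratic form and $x^*\ge0$. The solution is $x^*$, and its zero entries are degenerate.

For $x\ge0$ near $x^*$, we have $F(x)=Q(e)$ and $s_i=-\min\{x_i,g_i\}$, where we write $g_i=\partial_iQ(e)$ for every $i$. Since $K\ge2$, a variable is a candidate exactly when $x_i>0$ and $x_i\ge K|g_i|$. The point $x+d$ minimizes $Q$ over the free variables, and

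$$
Q(e+td)=Q(e)-t(1-t/2)\delta^2. \tag{7}
$$

In particular, a trial point with no projected variable is always accepted.

The construction has two parts. In the first, two variables $z_1,z_2$ lie on opposite sides of the threshold (3) and exchange roles at every step. Two more variables $w_1,w_2$ confine $z$ to a thin wedge, which limits each Newton step size to $O(1/\kappa)$. In the second part, a pair $(v,y)$ needs order $K$ alternations between PG and Newton steps to make progress. A last variable $q$ restores the zigzag between these alternations.

**Constants.** Fix a small $\varepsilon>0$, depending only on $\xi$. Let $\tau\le\varepsilon$ be a power of $\xi$ that is sufficiently small in terms of $\xi,\theta,\varepsilon$. Let $\phi\in(0,1)$ solve $\phi^2=1-\tau(1+\phi/3)$, and put

$$
b=1+\frac\phi3,\qquad \tau_0=\frac{1+\xi}{2\xi}\,\tau,\qquad \psi=\frac{1-b\tau_0}{\phi},
$$

$$
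N=\frac{64}{\varepsilon^6(1-\xi)^2(1-\sin\theta)\,\tau},\qquad \Gamma=\sqrt{N/K}.
$$

Then $\tau<\tau_0<\tau/\xi$, $1-\phi\le\tau$, and $\phi-\psi=b(\tau_0-\tau)/\phi\ge(1-\xi)\tau/(2\xi)$. It follows that

$$
0<\psi<\phi,\qquad 1-\psi=O(\tau/\xi),\qquad \max\{1-\psi,\ 2/N\}\le\frac{2(\phi-\psi)}{1-\xi}. \tag{8}
$$

Let $\Pi$ be the orthogonal projector onto the span of $(1,1)$. Define

$$
M=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad W=\Gamma\begin{pmatrix}1&-\psi\\-\psi&1\end{pmatrix},\qquad B=\varepsilon\Big(\Pi+\frac{I-\Pi}{N}\Big).
$$

**The four-variable problem.** Take $x^*=0$, $e=(z,w)\in\mathbb R^2\times\mathbb R^2$, and

$$
Q_4=\frac1{2K}\|z\|_M^2+\frac12\|w-Wz\|_B^2 .
$$

**The seven-variable problem.** This is used when $K\ge20/\varepsilon$. Take $x^*=(1,0,\dots,0)$ and $e=(v,y,q,z,w)$. With $\nu=20/K\le\varepsilon$ and $\zeta=\varepsilon\sqrt K\,(1,\phi)$, put

$$
Q_7=\frac38\Big(\frac v2-y-\varepsilon q\Big)^2+\frac\nu2\Big(y+\frac{\varepsilon q}2\Big)^2+\frac\varepsilon2q^2+\frac1{2K}\|z-q\zeta\|_M^2+\frac12\|w-Wz\|_B^2 .
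$$

We first bound the spectra.

**Lemma 4.1.** *The Hessians of $Q_4$ and $Q_7$ have eigenvalues in $[1/(C_0(K+N)),\,1]$, where $C_0$ depends only on $\varepsilon$. Moreover,*

$$
\|W^TBW\|\le5\varepsilon,\qquad \|BW\|\le0.4\,\Gamma(\phi-\psi). \tag{9}
$$

*Proof.* The matrices $M,W,B$ share the eigenvectors $(1,\pm1)$. The Hessian of $\frac12\|w-Wz\|_B^2$ therefore has norm

$$
\varepsilon\max\big\{1+\Gamma^2(1-\psi)^2,\ (1+\Gamma^2(1+\psi)^2)/N\big\}\le5\varepsilon,
$$

because $\Gamma^2\le N$ and $N\tau^2\to0$ as $\tau\to0$. Also $\|BW\|\le\varepsilon\Gamma\max\{1-\psi,2/N\}$. With (8), these give (9).

Adding the norms of the Hessians of the individual terms gives at most $1/2+5\varepsilon$ for $Q_4$ and $15/16+O(\varepsilon)$ for $Q_7$. Both are at most one.

For the lower bound, each term of $Q_7$ is at most $Q_7$. Considering $q,y,v,z$ in that order gives $\|(v,y,q,z)\|^2\le CKQ_7$, with $C$ depending on $\varepsilon$. Finally, $\|w\|\le2\Gamma\|z\|+\sqrt{2NQ_7/\varepsilon}$ and $\Gamma^2K=N$. The argument for $Q_4$ is the same. ∎

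At every iterate constructed below, each candidate variable is at least a problem-dependent constant times $\|e\|$, both before and after the step. Since $p>1$, we may start so close to $x^*$ that $\kappa_2\|\bar g\|^p$ is smaller than all these values. Then every candidate is free, and the term $\kappa_2\|g\|^p$ in (5) causes no projection at an accepted step. The active variable $1+v$ is always free and never projected.

The next lemma describes one step of the zigzag.

**Lemma 4.2.** *In either problem, suppose that $z=a(1,\phi)$ with $a>0$ and $w=Wz$. In the seven-variable problem, suppose also that $q=0$ and $y$ is frozen. Then $z_1,w_1,w_2$ are free and $z_2$ is frozen.*

*If a Newton iteration is performed and $\delta^2\le\varepsilon^{-5}a^2/K$, then it accepts the step size $\tau$ without projection. It produces $z=\phi a(\phi,1)$ and $w=Wz$. The same holds with the indices 1 and 2 exchanged.*

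*Proof.* We have $g_w=0$ and $g_z=Mz/K>0$. Hence

$$
z_1-Kg_{z_1}=\tfrac14(z_1-z_2)>0,\qquad z_2-Kg_{z_2}=-\tfrac14(z_1-z_2)<0 .
$$

Both entries of $w$ are at least $\Gamma a(\phi-\psi)>0$. This proves the first claim.

The Newton point has $z_1=-z_2/3$ and $w=Wz$. Along the unprojected ray, the relation $w=Wz$ persists, $w_2$ increases, and

$$
z_1(t)=a(1-bt),\qquad w_1(t)=\Gamma ab(\tau_0-t).
$$

Consider a trial value $t\ge\tau/\xi$. Then $w_1$ is projected, which raises it by

$$
\omega=\Gamma ab(t-\tau_0)\ge\tfrac12(1-\xi)\Gamma at .
$$

The only other variable that may be projected is $z_1$. Write $Q=Q_0+\frac12\|w-Wz\|_B^2$, where $Q_0$ does not involve $w$.

If $z_1$ is not projected, then $\mathbf 1^T(w-Wz)=\omega$ at the trial point. By (7), $Q_0$ has decreased by at most $t\delta^2$.

If $z_1$ is projected, then $bt\ge1-\sin\theta$ by (5). No change of the free variables lowers $Q_0$ by more than $\delta^2/2$, and this is at most $t\delta^2/(1-\sin\theta)$. Since $z_1(t)\ge-a/3$, the trial point satisfies

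$$
\mathbf 1^T(w-Wz)\ge\omega-\Gamma a(1-\psi)/3\ge\omega/2 .
$$

The last step uses the lower bound on $t$, (8), and the smallness of $\tau$.

We also have $\frac12\|w-Wz\|_B^2\ge\frac\varepsilon4(\mathbf 1^T(w-Wz))^2$. So in both cases

$$
F(x(t))-F(x)\ge\frac{\varepsilon\omega^2}{16}-\frac{t\delta^2}{1-\sin\theta}
\ge\frac{ta^2}{K}\Big(\frac{\varepsilon(1-\xi)^2Nt}{64}-\frac{\varepsilon^{-5}}{1-\sin\theta}\Big)>0,
$$

by the definition of $N$. All these trial points are rejected.

At $t=\tau$, we have $z_1=\phi^2a>a\sin\theta$ and $w_1=\Gamma ab(\tau_0-\tau)>0$. As $g_w=0$, nothing is projected, and the step is accepted. ∎

For the seven-variable problem, introduce

$$
U=\tfrac34\big(\tfrac v2-y-\varepsilon q\big),\qquad Y=\nu\big(y+\tfrac{\varepsilon q}2\big).
$$

The gradient of $Q_7$ is

$$
\begin{gathered}
g_v=U/2,\qquad g_y=Y-U,\qquad g_q=\varepsilon(Y/2-U+q)-\zeta^TM(z-q\zeta)/K,\\
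g_z=M(z-q\zeta)/K-W^Tg_w,\qquad g_w=B(w-Wz).
\end{gathered} \tag{10}
$$

Call an iterate a *restart point* if

$$
Y>0,\qquad U=0,\qquad z=q\zeta,\qquad w=Wz,\qquad \Big|\frac q{\varepsilon Y}-\frac16\Big|\le\frac1{100}.
$$

Restart points exist arbitrarily close to $x^*$. The method moves from one to the next very slowly.

**Lemma 4.3.** *From a restart point with $Y=Y_0$ sufficiently small, the method reaches another restart point after at least $1/(10\tau)$ iterations. At that point, $(1-2\nu)Y_0\le Y\le(1-\nu)Y_0$.*

*Proof.* All constants in $O(\cdot)$ below are absolute. Let $q_0$ be the initial value of $q$, and let $a_0=\varepsilon\sqrt Kq_0$. At all points visited in the four stages below,

$$
Y=(1+O(\varepsilon))Y_0,\qquad Y_0<y\le KY_0/20,\qquad g_q=\varepsilon\big(Y_0/2-U+O(\varepsilon)Y_0\big).
$$

In particular, $y$ is frozen whenever $g_y>Y_0/20$.

**Stage 1: a PG iteration sets $q$ to zero.** At the restart point, $g_v$, $g_z$, and $g_w$ vanish, while $g_y=Y_0$ and $g_q>q_0$. Thus $v,z,w$ are free, $y,q$ are frozen, and $\chi^{\rm cg}=0$. A PG iteration lowers $y$ by $Y_0$ and sets $q=0$. Afterwards,

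$$
U=(3/4+O(\varepsilon))Y_0,\qquad z=a_0(1,\phi),\qquad w=Wz .
$$

**Stage 2: the Newton iterations zigzag.** Consider a point of the form in Lemma 4.2 with $a\le a_0$ and $0\le U\le(3/4+O(\varepsilon))Y_0$. There $y$ is indeed frozen, and (10) gives

$$
\chi^{\rm cg}=U/2+O(\varepsilon)Y_0,\qquad \chi^{\rm pg}=Y_0-U+O(\varepsilon)Y_0 .
$$

So a Newton iteration requires $U\ge(2/3-O(\varepsilon))Y_0$, and a PG iteration requires $U\le(2/3+O(\varepsilon))Y_0$.

Each step described by Lemma 4.2 multiplies $U$ by $1-\tau$ and $a$ by $\phi\ge1-\tau$. Inductively, every Newton iteration of this stage starts with $a\ge(8/9-O(\varepsilon))a_0$. Hence $a^2/K\ge\varepsilon^4Y_0^2/100$, and

$$
\delta^2\le\tfrac43U^2+\tfrac43a^2/K\le Y_0^2\le\varepsilon^{-5}a^2/K .
$$

Lemma 4.2 therefore applies until the next PG iteration. That iteration starts with

$$
U=(2/3+O(\varepsilon))Y_0,\qquad (8/9-O(\varepsilon))a_0\le a\le a_0 .
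$$

The number $j$ of Newton iterations satisfies $(1-\tau)^j\le0.9$, so $j\ge1/(10\tau)$.

**Stage 3: a PG iteration makes $q$ positive.** By (10), this iteration lowers $y$ by $(1/3+O(\varepsilon))Y_0$ and raises $q$ to

$$
q_1=\varepsilon(1/6+O(\varepsilon))Y_0 .
$$

It also lowers the frozen entry of $z$ by at most $a_0/K$. It leaves $v$ and $w$ unchanged.

**Stage 4: a full Newton step restores $z$.** Now

$$
U=(11/12+O(\varepsilon))Y_0,\qquad g_y=(1/12+O(\varepsilon))Y_0,\qquad g_q=-\varepsilon(5/12+O(\varepsilon))Y_0 .
$$

Thus $y$ and $q$ are frozen. The entries of $z$ lie in $[0.8a_0,a_0]$, and those of $q_1\zeta$ lie in $[0.9a_0,1.1a_0]$. The entries of both $w$ and $Wq_1\zeta$ are at least $0.8\,\Gamma(\phi-\psi)a_0$.

The residual $w-Wz$ comes only from the change of $z$ in Stage 3. Hence (9) and (10) give

$$
K\|g_z\|_\infty\le(0.3+5\varepsilon)a_0,\qquad K\|g_w\|_\infty\le0.4\,\Gamma(\phi-\psi)a_0 .
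$$

So all entries of $z$ and $w$ are free. Since $\chi^{\rm cg}\ge U/2>\chi^{\rm pg}$, a Newton iteration follows.

The Newton point has $U=0$, $z=q_1\zeta$, and $w=Wz$. By the bounds just given, each entry of $z$ and $w$ exceeds its radius (5) at both ends of the step. Nothing is projected, and $t=1$ is accepted.

At the new point, $Y=(1-(4/3+O(\varepsilon))\nu)Y_0$ and $q_1/(\varepsilon Y)=1/6+O(\varepsilon)$. It is a restart point with the stated bounds. ∎

### 4.2 Lower bounds

We can now prove the main result.

**Theorem 4.1.** *Let $p>1$ and $\alpha=1/L$. There is a constant $c>0$, depending only on $\xi$ and $\theta$, with the following property. Whenever $2\le\kappa_1L\le c\kappa$, there is a problem (1) satisfying Assumption 1.1, with quadratic $f$, equal weights, and at most seven groups, all scalar, on which*

$$
\mathcal T\ge c\,\kappa\cdot\kappa_1L
$$

*for convergent runs starting arbitrarily close to the solution.*

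*Proof.* Let $\tau$ be the smallest power of $\xi$ for which $N\le\kappa/(2C_0)$. Then $\tau\le C_1/\kappa$, with $C_1$ depending only on $\xi$ and $\theta$. If $c$ is small enough, then $K\le\kappa/(2C_0)$, and $\kappa\ge2/c$ makes $\tau$ as small as Section 4.1 requires. By Lemma 4.1, the spectra lie in $[1/\kappa,1]$.

Suppose that $K<20/\varepsilon$. Use $Q_4$ and start from $z=a(1,\phi)$, $w=Wz$. There $\chi^{\rm cg}=g_{z_1}>g_{z_2}=\chi^{\rm pg}$ and $\delta^2\le4a^2/(3K)$. By symmetry, Lemma 4.2 applies at every iteration, and each one multiplies $\|e\|$ by $\phi$. Hence

$$
\mathcal T=\frac1{\log(1/\phi)}\ge\frac1{2\tau}\ge\frac{\varepsilon K}{40\tau}.
$$

Suppose that $K\ge20/\varepsilon$. Use $Q_7$ and start from a restart point. By Lemma 4.3, the iterates converge to $x^*$. The $j$th restart point has index at least $j/(10\tau)$ and satisfies $\|e\|\ge Y\ge\mathrm e^{-3\nu j}Y_0$. Hence $\mathcal T\ge K/(600\tau)$.

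In both cases, $\tau\le C_1/\kappa$ gives the claim after $c$ is reduced. ∎

For fixed parameters and large $\kappa$, the choice $L=c\kappa/\kappa_1$ gives $\mathcal T\ge c^2\kappa^2$. This covers the values $p=2$ and $\kappa_1=0.1$ used in [3].

The examples also extend to groups of any size. Pad each group with variables that enter $f$ through $\frac L2\|\cdot\|^2$ and start at zero. These variables stay at zero and do not affect the run.

The slowdown persists under all the hypotheses of the superlinear convergence theorem of [3].

**Theorem 4.2.** *Let $p>1$ and $\alpha=1/L$. There are constants $c,C>0$, depending only on $\xi$ and $\theta$, such that the following holds whenever $C\le\kappa_1L\le c\kappa$.*

*For every small $\sigma>0$, there is a lasso problem in seven variables, with weight $\lambda=L$, that satisfies Assumption 1.1. Its solution has smallest nonzero entry $\sigma$, and $|\nabla_if(x^*)|=(1-\sigma)\lambda$ at its only zero entry. From a suitable starting point, FaRSA-Group has the wrong support at some iteration*

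$$
k\ge c\,\kappa\cdot\kappa_1L\,\log(1/\sigma)-O(1).
$$

*From the same point, the PG method has the correct support for all $k\ge\kappa\log(1/\sigma)+O(1)$. The $O(1)$ terms do not depend on $\sigma$.*

*Proof.* In (6), take $Q=Q_7$ and $x^*=(1,\sigma,0,\sigma,\sigma,\sigma,\sigma)$, and add $\sigma q$ to the smooth term. The solution is $x^*$, and it has the stated properties. Keep the notation $e=(v,y,q,z,w)$. Start with $e$ equal to the error of a small restart point, chosen independently of $\sigma$.

Three things change in Lemmas 4.2 and 4.3:

- The entries of $y,z,w$ are increased by $\sigma$ in (3)–(5).
- A projected entry of $z$ or $w$ has error $-\sigma$ instead of zero.
- The derivative $g_q$ is increased by $\sigma$.

The Newton directions are given by the same formulas. The inequalities that classify the variables, and those that force or exclude projections, have slack at least $c'Y_0$. Rejected trial points increase $F$ by at least $c'Y_0^2$. Here $c'>0$ depends on the problem but not on $Y_0$ or $\sigma$. The change in $g_q$ is absorbed by the error terms in Lemma 4.3 when $\sigma\le\varepsilon^2Y_0$.

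Thus Lemma 4.3 remains valid while $Y_0\ge C'\sigma$, with $C'$ independent of $\sigma$. It applies at least $\log(1/\sigma)/(3\nu)-O(1)$ times. Every restart point has $q>0$, and so has the wrong support. This gives the lower bound.

For the PG method, Lemma 2.1 gives $\|e\|<\sigma$ after $\kappa\log(1/\sigma)+O(1)$ iterations. From then on, (2) and $\|I-\nabla^2Q_7\|\le1$ show that each new iterate has $q=0$ and all other entries positive. ∎

### 4.3 Upper bounds

We next show that Theorem 4.1 has the right order. For groups that are not scalar we need two restrictions. Both are vacuous for $\ell_1$ regularization.

**Assumption 4.1.** Every nonscalar active group satisfies $\lambda_i\le L\|x_i^*\|$. If some degenerate group is nonscalar, then $p<2$.

In this subsection, Assumption 4.1 holds and we fix an infinite run converging to $x^*$. For scalar groups, convergence is automatic by [3, Theorem 4.2]. All statements refer to large $k$. The symbols $O$ and $o$ may depend on the problem and the parameters, while $C$ in the lemmas is an absolute constant.

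Let $m$ be the number of degenerate groups, and put $u_i=-\nabla_if(x^*)/\lambda_i$ for each of them. Write $\ell_i=\|x_i\|$. In a Newton iteration, decompose $d_i=-a_i\hat x_i+d_i^\perp$ with $d_i^\perp\perp x_i$.

**Lemma 4.4.** *Active groups are eventually free, and inactive groups are eventually zero. In a Newton iteration,*

$$
\|s\|\le2\delta,\qquad \|d\|^2\le\kappa\delta^2, \tag{11}
$$

*and $\delta$ and $\|g\|$ are of the same order as $\|e\|$. Moreover:*

1. *In a Newton iteration, each free degenerate group has $\hat x_i-u_i=O(\|e\|)$, $d_i^\perp=O(\|e\|^2)$, and $\|d_i^\perp\|=o(\bar\rho_i)$.*
2. *In every iteration, each degenerate group has $x_i=\ell_iu_i+o(\ell_i)$.*

*Proof.* Every candidate has $g_i=O(\|e\|)$. This follows from smoothness for active groups and from (3) for the others. Hence active groups eventually pass all the tests.

Inactive groups eventually have $x_i+s_i=0$. They are then frozen, and any PG iteration sets them to zero for good. If no further PG iteration occurs, they are constant and so equal their limit, zero.

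In a Newton iteration, $\mu I\preceq H\preceq I+D$, where $D$ is block diagonal with blocks $D_i$. Lemma 2.1 gives

$$
\|s\|\le\sqrt2\chi^{\rm cg}\le\sqrt2\,\|(I+D)^{-1}g\|+O(\|e\|^2)\le\sqrt2\,\delta+O(\|e\|^2).
$$

Together with $\|e\|\le\kappa\|s\|$ and $\mu\|d\|^2\le\delta^2\le\kappa\|g\|^2$, this proves (11) and the claim about orders.

For part 1, we have $\lambda_i(\hat x_i-u_i)=g_i-\nabla_if(x)+\nabla_if(x^*)=O(\|e\|)$. The Newton equation gives $D_id_i=O(\|e\|)$, so $d_i^\perp=O(\ell_i\|e\|)=O(\|e\|^2)$. By (4) and (5), $\bar\rho_i\ge\sin\theta\,\kappa_2\|g\|^p$. Thus $\|d_i^\perp\|=o(\bar\rho_i)$ if $p<2$. For a scalar group, $d_i^\perp=0$.

For part 2, a group that changes only finitely often is eventually zero. It therefore suffices to show that the direction of each nonzero updated value tends to $u_i$. After a PG update, this follows from (2). After a Newton update without projection, the whole segment lies outside the ball of radius $\bar\rho_i$, and its component orthogonal to $\hat x_i$ is $o(\bar\rho_i)$. Its component along $\hat x_i$ therefore stays positive, and its endpoint has direction $\hat x_i+o(1)=u_i+o(1)$. ∎

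The next result shows that the step size in Lemma 4.2 is the smallest possible, up to a constant.

**Lemma 4.5.** *There is a constant $c>0$, depending only on $m,\xi,\theta$, such that each Newton iteration eventually either sets a degenerate group to zero or reduces $F$ by at least $c\eta\delta^2/\kappa$.*

*Proof.* Call a trial value $t$ *clean* if every free group satisfies one of

$$
\text{(a) } ta_i<(1-\sin\theta)\ell_i,\qquad\qquad \text{(b) } ta_i\ge\ell_i .
$$

Active groups satisfy (a) for all $t\le1$. A degenerate group violates both conditions for at most $j_0=1+\lceil\log_\xi(1-\sin\theta)\rceil$ powers of $\xi$. So there is a clean power $t$ with

$$
\xi^{mj_0+1}\,\frac{\sin\theta}{8\kappa}\le t\le\frac{\sin\theta}{8\kappa}.
$$

A group of type (a) is not projected, and

$$
\lambda_i\|x_i+td_i\|\le\lambda_i(\ell_i-ta_i)+\frac{t^2d_i^TD_id_i}{2\sin\theta}.
$$

A group of type (b) is projected, because its norm at step size $\ell_i/a_i$ is at most $\|d_i^\perp\|<\bar\rho_i$. The linearization of $\lambda_i\|x_i\|$ is exact at zero, and $\|x(t)-x\|\le t\|d\|$. Therefore

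$$
F(x(t))-F(x)\le-t\delta^2+\frac{t^2\|d\|^2}2+\frac{t^2\delta^2}{2\sin\theta}-\sum_{i\text{ of type (b)}}g_i^T(x_i+td_i).
$$

For a free group, $x_i+s_i\ne0$ means $\|(\ell_i+\lambda_i)\hat x_i-g_i\|>\lambda_i$. Squaring and using (3) gives $\hat x_i^Tg_i\le\ell_i+\ell_i^2/(2\lambda_iK^2)$. For a degenerate group this is eventually at most $2\ell_i$. So a group of type (b) satisfies

$$
-g_i^T(x_i+td_i)=(ta_i-\ell_i)\hat x_i^Tg_i-tg_i^Td_i^\perp\le2t^2a_i^2+o(t\delta^2).
$$

With (11), we obtain

$$
F(x(t))-F(x)\le-t\delta^2\Big(1-\frac{3\kappa t}{\sin\theta}-o(1)\Big)\le-\frac{t\delta^2}2 .
$$

This trial point passes either acceptance test, so the accepted step size is at least $t$. The accepted point either projects a degenerate group or gives a decrease of at least $\eta t\delta^2$. ∎

We measure progress with a function that is smooth near $x^*$:

$$
G(x)=f(x)+\sum_{i\text{ active}}\lambda_i\|x_i\|-\sum_{i\text{ not active}}\nabla_if(x^*)^Tx_i-F(x^*),\qquad h=\nabla G(x).
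$$

At $x^*$, both $G$ and its gradient vanish, and $\mu I\preceq\nabla^2G\preceq2I$ by Assumption 4.1. Near $x^*$ we therefore have

$$
\|e\|^2\le2\kappa G,\qquad \|h\|^2\le5G,\qquad e^T\nabla^2G(x)\,e\le3G,\qquad G\le h^Te. \tag{12}
$$

Let $G^+$ and $F^+$ denote values at the next iterate.

**Lemma 4.6.** *The following hold for all large $k$.*

1. *We have $G\le C\kappa\|s\|^2$.*
2. *A PG iteration gives $G^+\le G-\frac14\|s\|^2+o(G)$. A Newton iteration gives $G^+-G\le F^+-F+o(G)$.*
3. *If $p>1$ and all degenerate groups are scalar, then $G\le C(1+K)\delta^2$ in every Newton iteration.*

*Proof.* For a degenerate group, put $\gamma_i=u_i^Th_i$. We have $x_i-\nabla_if(x)=\lambda_iu_i+x_i-h_i$. So (2) and Lemma 4.4 give

$$
s_i=-\min\{\ell_i,\gamma_i\}\,u_i+o(\|e\|).
$$

Considering the two possible values of the minimum, we find

$$
h_i^Ts_i\le-\|s_i\|^2+o(G),\qquad h_i^Te_i\le\|s_i\|(\|h_i\|+\|e_i\|)+o(G). \tag{13}
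$$

*Part 1.* For an active group, Lemma 2.1 and Assumption 4.1 give $\|h_i\|\le3\|s_i\|+o(\|e\|)$. With (12) and (13),

$$
G\le\|s\|(\|h\|+3\|e\|)+o(G)\le C\|s\|\sqrt{\kappa G}+o(G),
$$

which implies the claim.

*Part 2.* A PG iteration changes only degenerate groups, on which $G$ has curvature at most one. By (13), it gives $G^+\le G-\frac12(\chi^{\rm pg})^2+o(G)$, and $(\chi^{\rm pg})^2\ge\frac12\|s\|^2$.

For a Newton iteration, use the identity

$$
F(x)-F(x^*)-G(x)=\sum_{i\text{ degenerate},\ x_i\ne0}\tfrac12\lambda_i\ell_i\|\hat x_i-u_i\|^2 .
$$

The terms of frozen groups do not change. Those of free groups are $O(\|e\|^3)$ before the step and nonnegative after it.

*Part 3.* Nonzero degenerate variables now have the sign of $u_i$. Thus $g$ and $H$ are the restrictions of $h$ and $\nabla^2G(x)$ to the free groups. Split $e=e'+e''$ into its free and frozen parts.

A frozen variable with $x_i=0$ or $x_i+s_i=0$ has $\ell_i\le|s_i|$. Any other frozen variable has $s_i=-g_i$ and fails (3) or (4). It therefore has $\ell_i<K|s_i|$ or $\ell_i=O(\|e\|^p)$. By (11), $\|e''\|\le C(1+K)\delta$.

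The Cauchy–Schwarz inequality, (12), and (13) now give

$$
h^Te'\le\delta\|e'\|_H\le\delta\big(\sqrt{3G}+\|e''\|\big),\qquad
h^Te''\le2\delta\big(\sqrt{5G}+\|e''\|\big)+o(G).
$$

Hence $G\le C\delta\sqrt G+C(1+K)\delta^2$, which implies the claim. ∎

**Theorem 4.3.** *Let $\alpha=1/L$ and let Assumption 4.1 hold. There is a constant $C$, depending only on $\xi,\eta,\theta$ and the number $m$ of degenerate groups, such that every run converging to $x^*$ satisfies:*

1. *$\mathcal T\le C\kappa^2$;*
2. *$\mathcal T\le C\kappa(1+\kappa_1L)$ if $p>1$ and all degenerate groups are scalar;*
3. *$\mathcal T\le C\kappa$ if $p<1$.*

*Proof.* By Lemma 4.6, every iteration gives $G^+\le(1+o(1))G$, and a PG iteration gives $G^+\le(1-c/\kappa)G$ for some $c>0$.

A Newton iteration without projection reduces $F$ by at least $c\delta^2/\kappa$, by Lemma 4.5. By (11) and parts 1 and 2 of Lemma 4.6, it gives $G^+\le(1-c/\kappa^2)G$. Under the hypotheses of claim 2, part 3 of that lemma also gives $G^+\le(1-c/(\kappa(1+K)))G$.

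Newton iterations create no new nonzero groups. So at most $m$ consecutive iterations can end with a projection. Since $\|e\|^2\le2\kappa G$, claims 1 and 2 follow.

If $p<1$, Lemma 4.4 shows that $\kappa_2\|g\|^p>\|e\|$ in all late Newton iterations. No degenerate group is then free. Hence $F(x+d)=F(x)-\delta^2/2+o(\delta^2)$, and the unit step is accepted. Every late iteration therefore gives $G^+\le(1-c/\kappa)G$. ∎

Consider $\ell_1$ regularization in a fixed dimension $n\ge7$, with $p>1$. Theorems 4.1 and 4.3 show that the worst-case cost is

$$
\Theta(\kappa\cdot\kappa_1L)\qquad\text{for } 2\le\kappa_1L\le c\kappa .
$$

For fixed $\kappa_1$, the worst case over all $\mu,L$ with $L/\mu=\kappa$ is $\Theta(\kappa^2)$ as $\kappa\to\infty$.

For $p<1$, the worst case is instead $\Theta(\kappa)$. The lower bound comes from $F(x)=\frac\mu2x^2-x+|x|$. There every small $x>0$ is frozen, so $x^{k+1}=(1-1/\kappa)x^k$.

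### 4.4 Arbitrary parameter values

Theorem 4.1 requires $\kappa_1\ge2/L$. One may ask whether a smaller safeguard, chosen with knowledge of $\mu$ and $L$, restores superlinear convergence. It does not, because the gradient of a group norm is sensitive to the direction of a small group. In this subsection we do not use the normalization of Section 3.3.

**Theorem 4.4.** *For any $\mu<L$, any $\alpha\in(0,1/L]$, and any values of the parameters in Section 3, there is a problem (1) satisfying Assumption 1.1, with quadratic $f$ and $n\le4$, on which some convergent run has $\mathcal T>0$.*

*Proof.* Let $\bar\kappa=\kappa_1$ if $p>1$, let $\bar\kappa=\max\{\kappa_1,\kappa_2\}$ if $p=1$, and let $\bar\kappa=\infty$ if $p<1$. Choose $\nu\in(\mu,L)$ with $\bar\kappa\nu\ne1$.

If $\bar\kappa\nu>1$, take $F(x)=\frac\nu2x^2-x+|x|$. Every small $x>0$ is frozen, so $x^{k+1}=(1-\alpha\nu)x^k$.

Now let $\bar\kappa\nu<1$. Take two groups $x_i=(a_i,b_i)$ with unit weights, put $u=(1,0)$, and let

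$$
f(x)=\tfrac\nu2\|x\|^2-\beta a_1a_2+\gamma(a_1b_2+a_2b_1)-a_1-a_2 .
$$

Choose $\gamma>0$ so small that Assumption 1.1 holds for all $\beta\in[0,\gamma]$. Then choose $\beta>0$ sufficiently small, and in particular $\beta<\kappa_1\nu\gamma$. The solution is $x^*=0$.

Consider a state in which $x_1=0$, $x_2=\ell u+o(\ell)$, and group 2 fails (3). Here $o(\ell)$ refers to the limit $\ell=\|x_2\|\to0$, $\hat x_2\to u$. An example is $x_2=(a,a^{3/2})$ with $a>0$ small. The constants in $O(\cdot)$ below do not depend on $\beta$.

Both groups are frozen, so a PG iteration occurs. By (2), it produces

$$
x_1'=\alpha\beta\ell u+o(\ell),\qquad x_2'=(1-\alpha\nu)\ell u+o(\ell),\qquad \hat x_i'=u+O(\ell).
$$

Both groups are now nonzero. The optimality condition for the PG step gives $\nabla F(x')=(\nabla^2f-I/\alpha)(x'-x)$. Consequently,

$$
\partial_{b_1}F(x')=-\alpha\nu\gamma\ell+o(\ell),\qquad \nabla_2F(x')=\nu x_2'+O(\beta\ell).
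$$

Group 1 fails (3) because $\beta<\kappa_1\nu\gamma$. By (2), the PG step at $x'$ is $O(\beta\ell)$ on group 1 and $-\alpha\nu x_2'+O(\beta\ell)$ on group 2. Since $\bar\kappa\nu<1$ and $\alpha\nu<1$, group 2 is free, and a Newton iteration follows.

Its reduced Hessian satisfies $Hx_2'=\nu x_2'$ and $H\succeq\nu I$. Therefore $x_2'+d_2=O(\beta\ell)$, whereas $\bar\rho_2$ is at least a constant times $\ell$. The first trial point is thus $(x_1',0)$. It is accepted, because

$$
F(x_1',0)=O(\beta^2\ell^2+\ell^3)<\tfrac\mu2\|x'\|^2\le F(x').
$$

At this point, $\partial_{b_1}F=-\gamma\ell+o(\ell)$. Since $\alpha\beta<\kappa_1\gamma$, group 1 still fails (3).

We have returned to a state of the original form, with the groups exchanged. The new norm is $(\alpha\beta+o(1))\ell$, and the new direction is $u+O(\ell)$. The pattern therefore repeats forever, and $\|x^{2j+2}\|/\|x^{2j}\|\to\alpha\beta\in(0,1)$. Hence $\mathcal T>0$. ∎

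## 5 Conclusion

The nondegeneracy hypothesis in the superlinear convergence theorem for FaRSA-Group cannot be removed (Theorem 4.4). With exact Newton directions, $\alpha=1/L$, and $p>1$, dropping it can make the method slower than PG by a factor of order $\kappa$ (Theorem 4.1). The same factor can appear in the time to identify the support of a nondegenerate problem (Theorem 4.2). Under Assumption 4.1, and with a bounded number of degenerate groups, the resulting order $\kappa^2$ is exact (Theorem 4.3).

These are worst-case results, and the examples are built from the parameters of the method. They do not cover the adaptive update of $\alpha$ used in the experiments of [3]. We have not determined the exact cost for $\kappa_1L$ outside $[2,c\kappa]$. Theorem 4.3 does not cover nonscalar degenerate groups when $p\ge2$, and its constant grows exponentially with $m$.

## References

[1] D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim.*, 20:221–246, 1982.

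[2] T. Chen, F. E. Curtis, and D. P. Robinson. A reduced-space algorithm for minimizing $\ell_1$-regularized convex functions. *SIAM J. Optim.*, 27:1583–1610, 2017.

[3] F. E. Curtis, Y. Dai, and D. P. Robinson. A subspace acceleration method for minimization involving a group sparsity-inducing regularizer. arXiv:2007.14951, 2020. Numbered statements refer to this version.

[4] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9:14–32, 1998.

[5] J. D. Lee, Y. Sun, and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. *SIAM J. Optim.*, 24:1420–1443, 2014.

[6] J. Nutini, M. Schmidt, and W. Hare. "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optim. Lett.*, 13:645–655, 2019.

[7] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Res. Develop.*, 16:407–411, 1972.

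[8] H. Wu and Y. Xie. On the resolution of $\ell_1$-norm minimization via a two-metric adaptive projection method. arXiv:2504.12260, 2025.

[9] Z. Xia, M. Tao, and G. Yin. KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940, 2026.
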